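# Short Proofs for Approximate Local Search in Bilevel Mixed-Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bilevel program, the cost of a leader's decision depends on a follower's response, which can often be computed only approximately. Clemente and Prokopyev (2025) studied bilevel mixed-integer linear programs with a binary leader, nonnegative leader's costs, a bounded follower and no coupling constraints. They showed that a cost-scaling local search finds a weak $\varepsilon$-local optimal solution, in a number of steps polynomial in the dimensions, $1/\varepsilon$ and the logarithm of the range of the objective. We give a short proof for the same algorithm that treats binary, continuous and mixed-integer followers together. We also reprove their companion theorem on the error caused by an approximate follower, replacing two proximity theorems by an affine inequality checked at vertices. Under the tie-breaking conditions used in the original proof, the additive error term then vanishes for mixed-integer followers as well. Finally, if the neighborhood oracle may be called with a positive threshold, then scaling is unnecessary. Two examples show that hypotheses left implicit in the original statements cannot be omitted.

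**Keywords:** bilevel mixed-integer optimization, approximate local search, inexact follower

## 1 Introduction

A bilevel program describes two decisions taken in sequence. A *leader* moves first, a *follower* optimizes in response, and the leader pays a cost that depends on both choices; see Kleinert et al. (2021) for a survey. Formally, we study bilevel mixed-integer linear programs (bilevel MILPs) with rational data:

$$[\mathbf{BP}]:\qquad z^*:=\min_{x\in\mathcal X}\ z(x),\qquad z(x):=a^\top x+d^\top y^*(x).$$

Here $\mathcal X\subseteq\{0,1\}^n$, and the follower maximizes $c^\top y$ over

$$\mathcal Y(x):=\{y\in\{0,1\}^{m_1}\times\mathbb R_+^{m_2}:\ Fy+Lx\le f\},\qquad m:=m_1+m_2.$$

We write $\varphi(x)$ for the follower's optimal value. The model is *optimistic*: $y^*(x)$ minimizes $d^\top y$ among the follower's optimal decisions.

**Local search with an inexact follower.** Clemente and Prokopyev (2025), hereafter CP, replace $y^*(x)$ by the output of an algorithm $\mathcal A$ and design a scaling method, $(\varepsilon,\mathcal A)$-`LSA`. Their main result is that it reaches an approximate local optimum of the resulting objective in polynomially many steps. This is their Theorems 2 and 3 for a binary follower, and their Propositions 3 and 6 for a follower with continuous variables. Their Theorem 1 converts this guarantee into one for the true objective $z$.

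**Main contributions.** All results below are under Assumptions A1–A4, and none uses a lemma from CP.

(i) **We prove the main result by one short argument for every type of follower** (Theorem 2). A single two-sided estimate gives both the quality of the output and the length of a phase. The auxiliary integer program and case analysis in CP reduce to the fact that the rounded objective lies on a grid.

(ii) **We prove the conversion theorem without proximity theory** (Theorem 1). The only outside fact needed is that a nonempty bounded polyhedron is the convex hull of its finitely many vertices. Under a tie-breaking condition that covers the cases treated in CP's proof, the error has no additive term. CP obtain this only for purely binary or purely continuous followers.

(iii) **We observe that scaling can be dropped** (Proposition 1). If CP's oracle is called with a positive threshold, then a classical acceptance rule gives the same output guarantee, with no dimension factor in the number of calls.

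Three of CP's statements need a qualification. The logarithm in the runtime needs a unit of cost (Section 5.2). The absence of an additive error needs a condition on ties (Example 1). The dependence on $m$ in their Proposition 3 needs a condition on the zero entries of $d$ (Example 2).

**Our technical assumptions.** Throughout, $n,m\ge1$ and:

- **A1:** The set $\mathcal X$ and all sets $\mathcal Y(x)$, $x\in\mathcal X$, are nonempty.
- **A2:** Every coordinate of every $y\in\mathcal Y(x)$, $x\in\mathcal X$, is at most a given $U>0$. If $m_2=0$, then $U=1$.
- **A3:** The vectors $a$ and $d$ are nonnegative.
- **A4:** We have $z^*>0$, and the follower's objective is nonnegative on each $\mathcal Y(x)$.

These are CP's assumptions, including their convention $U=1$ for a binary follower, except that A2 bounds coordinates rather than the 1-norm.

**The remainder of the paper.** Section 2 discusses earlier work, and Section 3 fixes the definitions. Sections 4 and 5 state the results, and Section 6 concludes. The proofs are in Appendices A and B, and the two examples are in Appendix C. Table 1 compares the arguments.

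| Result in CP | Argument in CP | Argument here |
|---|---|---|
| Theorem 1 | Reformulation and two proximity theorems | An affine inequality checked at vertices |
| Theorem 2 | Auxiliary integer program, sign cases, division with remainder | Values on a grid, and estimate (4) |
| Theorem 3, Propositions 3 and 6 | A separate chain of estimates for each | Estimate (4) again, and a one-line bound on the threshold |

Table 1: The original arguments and their replacements.

## 2 Literature review

**Local search in the single-level setting.** Orlin et al. (2004) introduced $\varepsilon$-local optimality for linear 0–1 problems. They obtained it by rounding the costs, and rounding again whenever the objective halves. CP adapt this method, adding a second rounding unit, continuous variables and an acceptance threshold. Our proof of Theorem 2 keeps the division into phases and the rounding-error idea of Orlin et al. A bound on the number of phases that does not depend on the costs also goes back to them.

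Accepting only moves that improve the objective by a fixed factor is a standard device; see Korupolu et al. (2000) and Arya et al. (2004). Proposition 1 applies it to CP's oracle, and we claim no novelty for the rule itself.

**Inexact followers in the bilevel setting.** Suboptimal followers are studied by Zare et al. (2020) and Shi et al. (2023). For continuous linear bilevel programs, Beck et al. (2023) bound the distance to bilevel feasibility linearly in the solver's tolerance. Sankaranarayanan and Vatsalya (2024) derive additive guarantees for integer followers from proximity results. CP's Theorem 1 rests on theorems of Blair and Jeroslow (1977) and Mangasarian and Shiau (1987), which allow general perturbations of the right-hand side.

Only the follower's objective level is perturbed here, so less is needed. Our Lemma 1 is a version of the weak sharpness of linear programs (Mangasarian and Meyer 1979; Burke and Ferris 1993), and is related to partial calmness (Ye and Zhu 1995). Checking such an inequality at vertices is a familiar technique. It is useful here because it does not require the follower's feasible set to be convex.

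## 3 Local optimality criteria

A *neighborhood function* assigns to each $x\in\mathcal X$ a set $N(x)\subseteq\mathcal X$ containing $x$. We fix an arbitrary one.

### 3.1 Exact follower

**Definition 1.** For $\varepsilon\ge0$, a decision $x\in\mathcal X$ is *$\varepsilon$-locally optimal* if $z(x)\le(1+\varepsilon)z(\tilde x)$ for all $\tilde x\in N(x)$. ■

### 3.2 Inexact follower

A *response algorithm* $\mathcal A$ assigns to each $x\in\mathcal X$ one point $y^{\mathcal A}(x)\in\mathcal Y(x)$. For $\delta\in[0,1)$, it is a *$\delta$-approximation algorithm* if $c^\top y^{\mathcal A}(x)\ge(1-\delta)\varphi(x)$ for all $x\in\mathcal X$. We put

$$z_{\mathcal A}(x):=a^\top x+d^\top y^{\mathcal A}(x)\ \ge 0.$$

**Definition 2.** For $\varepsilon\ge0$, a decision $x\in\mathcal X$ is a *weak $\varepsilon$-local optimal solution* if $z_{\mathcal A}(x)\le(1+\varepsilon)z_{\mathcal A}(\tilde x)$ for all $\tilde x\in N(x)$. ■

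## 4 From weak to approximate local optimality

**An affine error bound.** The most that the follower's tie-breaking can cost the leader at $x$ is

$$\tau(x):=\max\{d^\top y-d^\top y^*(x):\ y\in\mathcal Y(x),\ c^\top y=\varphi(x)\}\ \ge0.$$

Apart from this term, the leader's error is at most proportional to the follower's loss. Formally:

**Lemma 1.** *There is $\lambda\ge0$, depending only on the instance, such that for all $x\in\mathcal X$ and $y\in\mathcal Y(x)$,*

$$-\lambda\big(\varphi(x)-c^\top y\big)\ \le\ d^\top y-d^\top y^*(x)\ \le\ \lambda\big(\varphi(x)-c^\top y\big)+\tau(x).\tag{1}$$

**The conversion theorem.** Let $d_{\max}$ be the largest entry of $d$. For $r\ge0$ and $0<\underline z\le z^*$, define as in CP

$$\Pi(\varepsilon,r,\underline z):=\varepsilon+\frac{(2+\varepsilon)\,r\,d_{\max}}{\underline z}.$$

The second part of the theorem uses the following tie-breaking condition:

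**(T)** For each $x\in\mathcal X$, either $\tau(x)=0$ or $d^\top y^{\mathcal A}(x)\le d^\top y^*(x)$.

**Theorem 1.** *There are $\gamma_1,\gamma_2\ge0$, depending only on the instance, with the following property. Let $\varepsilon\ge0$, $\delta\in[0,1)$ and $0<\underline z\le z^*$, and let $\mathcal A$ be a $\delta$-approximation algorithm. Then every weak $\varepsilon$-local optimal solution is $\Pi(\varepsilon,\gamma_1\delta+\gamma_2,\underline z)$-locally optimal. If* (T) *holds, then $\gamma_2$ can be replaced by $0$, for all $m_1$ and $m_2$.*

CP state that $\gamma_2=0$ for purely binary and purely continuous followers, without mentioning ties. Their proof first assumes that the follower's optimum is unique. It then relaxes this by making $y^{\mathcal A}(x)$ a minimizer of $d^\top y$ over the $\delta$-approximate responses. Both situations satisfy (T).

If the constants may depend on $\delta$, as CP's wording permits, then (T) is unnecessary for $\delta>0$: replace $(\gamma_1,\gamma_2)$ by $(\gamma_1+\gamma_2/\delta,\,0)$. The only case left is $\delta=0$ without (T), and Example 1 shows that the claim $\gamma_2=0$ can fail there.

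**Remark 1.** Suppose that $F,L,f,c$ are integral. Let $D\ge1$ bound the absolute values of the subdeterminants of the continuous columns of $F$, with $D=1$ if $m_2=0$. Then one can take $\gamma_1\le mU^2D^2\|c\|_1$. This bound does not involve $L$ or $f$, but it can be exponential in the input size. ■

## 5 Finding a weak approximate local optimal solution

### 5.1 The oracle and the algorithm

**Neighborhood search.** Given costs $a',d'$ and a threshold $\gamma\ge0$, write

$$z'(x):=a'^\top x+d'^\top y^{\mathcal A}(x).$$

CP's oracle IMPROVE$(x,a',d',\gamma)$ returns some $\tilde x\in N(x)$ with $z'(x)-z'(\tilde x)>\gamma$, or answers "No" if there is none. Our results hold whichever such neighbor it selects.

**Algorithm 1: $(\varepsilon,\mathcal A)$-`LSA`.** Start from $x=x^0\in\mathcal X$ and repeat the following *phase*.

1. Set $K:=z_{\mathcal A}(x)$. If $K=0$, return $x$.
2. Set
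$$\eta:=\frac{K\varepsilon}{4(1+\varepsilon)},\qquad q_a:=\frac{\eta}{n},\qquad q_d:=\frac{\eta}{(m+1)U},$$
and round the costs to $a'_j:=q_a\lceil a_j/q_a\rceil$ and $d'_\ell:=q_d\lceil d_\ell/q_d\rceil$.
3. Set $\gamma:=0$ if $m_2=0$. Otherwise set
$$\gamma:=Uq_d\,\frac{\|d'\|_1}{\|d\|_1+mq_d}.\tag{2}$$
4. While $z_{\mathcal A}(x)>K/2$, call IMPROVE$(x,a',d',\gamma)$. If the answer is "No", return $x$. Otherwise replace $x$ by the neighbor found.

This is Algorithm 2 of CP with the same parameters. We have only named $\eta$ and added the test $K=0$, which prevents a division by zero.

### 5.2 Runtime and performance guarantees

Let $K_0:=z_{\mathcal A}(x^0)$. We assume $K_0>0$, since otherwise $x^0$ already minimizes $z_{\mathcal A}$. Let $\kappa$ be the smallest positive value of $z_{\mathcal A}$ on $\mathcal X$, and let $s$ be the number of nonzero entries of $d$. Define

$$P:=1+\log_2\frac{K_0}{\kappa},\qquad R:=\begin{cases}n(m+1)&\text{if } m_2=0\text{ or }d=0,\\ (m+1)(1+m/s)&\text{otherwise.}\end{cases}$$

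**Theorem 2.** *For every $\varepsilon>0$ and every response algorithm $\mathcal A$, Algorithm 1 returns a weak $\varepsilon$-local optimal solution after at most*

$$\big(1+(4+2/\varepsilon)R\big)\,P$$

*calls to* IMPROVE. *If $m_2=0$, then $P$ can also be replaced by $(n+m)(1+\log_2(n+m))$.*

Outside the oracle, $\mathcal A$ is needed once for each decision visited. Let $\mathcal C_I$ and $\mathcal C_{\mathcal A}$ be the costs of one call to IMPROVE and to $\mathcal A$, and let $\varepsilon\le1$. For a binary follower, the runtime is then

$$\mathcal O\big(\varepsilon^{-1}nm\,P\,(\mathcal C_I+\mathcal C_{\mathcal A})\big),$$

so Theorem 2 contains CP's Theorems 2 and 3.

For $m_2>0$, it contains their Proposition 6. It also gives the $\mathcal O(\varepsilon^{-1}mP)$ calls of their Proposition 3 whenever a fixed fraction of the entries of $d$ is nonzero. Example 2 shows that this count fails for general $d$.

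CP write $\log K_0$ in place of $P$. This presupposes a unit of cost, because multiplying $(a,d)$ by a positive number changes $K_0$ but not the possible runs of the algorithm. If $\kappa\ge1$, as for a binary follower with integral $a$ and $d$, then $P\le1+\log_2K_0$.

Combining the two theorems yields:

**Corollary 1.** *Let $\varepsilon>0$ and $U$ be rational and part of the input. Suppose that* IMPROVE *runs in polynomial time and that $\mathcal A$ is a polynomial-time $\delta$-approximation algorithm with rational output. Then Algorithm 1 finds a $\Pi(\varepsilon,\gamma_1\delta+\gamma_2,\underline z)$-locally optimal decision in time polynomial in the input size and $1/\varepsilon$. Under* (T), *$\gamma_2$ can be replaced by $0$.*

### 5.3 Local search without scaling

If one needs only the guarantee, and not this particular algorithm, then a still shorter argument is available.

**Proposition 1.** *Let $\varepsilon>0$ and let $\mathcal A$ be any response algorithm. Starting from $x^0$, repeatedly call* IMPROVE *with the original costs $a,d$ and the threshold $\gamma=\frac{\varepsilon}{1+\varepsilon}z_{\mathcal A}(x)$, and move to the neighbor found, until the answer is "No". This returns a weak $\varepsilon$-local optimal solution after at most $2+\log_{1+\varepsilon}(K_0/\kappa)$ calls.*

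For $\varepsilon\le1$ this is $\mathcal O(P/\varepsilon)$ calls, for every type of follower and every $d\ge0$. When the neighborhood is searched by enumeration, a positive threshold does not increase the worst-case cost of a call. Scaling remains useful for a binary follower whose oracle is available only with $\gamma=0$.

## 6 Conclusion and further research directions

The guarantees for $(\varepsilon,\mathcal A)$-`LSA` follow from two inequalities. Estimate (4) compares the rounded objective with the inexact one, and estimate (1) compares the inexact objective with the true one. The constant $\lambda$ in (1) is a maximum over vertices and can be large. It would be useful to identify classes of followers for which it is polynomially bounded.

## A Proofs for Section 4

**Proof of Lemma 1.** Fixing the binary variables splits $\mathcal Y(x)$ into finitely many bounded polyhedra. Let $V(x)$ be the finite set of all their vertices, so that $V(x)\subseteq\mathcal Y(x)\subseteq\operatorname{conv}V(x)$. Both inequalities in (1) are affine in $y$, so it suffices to check them at each $v\in V(x)$.

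If $c^\top v=\varphi(x)$, then they hold for every $\lambda$, by the definitions of $y^*(x)$ and $\tau(x)$. At all other vertices they hold with

$$\lambda:=\max\left\{\frac{|d^\top v-d^\top y^*(x)|}{\varphi(x)-c^\top v}:\ x\in\mathcal X,\ v\in V(x),\ c^\top v<\varphi(x)\right\}.\tag{3}$$

This is a maximum over a finite set, and we take $\lambda=0$ if the set is empty. ■

**Proof of Theorem 1.** Let $\Phi:=\max_{x\in\mathcal X}\varphi(x)$ and $\bar\tau:=\max_{x\in\mathcal X}\tau(x)$. Since $\varphi(x)-c^\top y^{\mathcal A}(x)\le\delta\Phi$, Lemma 1 gives

$$|z_{\mathcal A}(x)-z(x)|\le\rho:=\lambda\Phi\delta+\bar\tau\qquad\text{for all }x\in\mathcal X.$$

Under (T), this holds with $\rho:=\lambda\Phi\delta$. Indeed, $\tau(x)$ occurs only in the upper bound of (1), and at each $x$ either $\tau(x)=0$ or $z_{\mathcal A}(x)-z(x)\le0$.

We finish as CP do. If $x$ is a weak $\varepsilon$-local optimal solution and $\tilde x\in N(x)$, then

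$$z(x)\le(1+\varepsilon)z_{\mathcal A}(\tilde x)+\rho\le(1+\varepsilon)z(\tilde x)+(2+\varepsilon)\rho\le\Big(1+\varepsilon+\frac{(2+\varepsilon)\rho}{\underline z}\Big)z(\tilde x),$$

where the last step uses $z(\tilde x)\ge\underline z$. Take $\gamma_1:=\lambda\Phi/d_{\max}$ and $\gamma_2:=\bar\tau/d_{\max}$. If $d=0$, then $\rho=0$ and we take $\gamma_1=\gamma_2=0$. ■

**Proof of Remark 1.** By Cramer's rule, each value $c^\top v$ with $v\in V(x)$ is a fraction with denominator at most $D$. One of these values is $\varphi(x)$, so each denominator in (3) is at least $1/D^2$. Each numerator in (3) is at most $mUd_{\max}$. Hence $\lambda\le mUD^2d_{\max}$, and the claim follows from $\Phi\le U\|c\|_1$. ■

## B Proofs for Section 5

**Proof of Theorem 2.** Fix a phase with $K>0$. Rounding raises each $a_j$ by at most $q_a$ and each $d_\ell$ by at most $q_d$. In particular, $\gamma\le Uq_d$ by (2), and $0\le z'-z_{\mathcal A}\le nq_a+mUq_d$. Since $nq_a+(m+1)Uq_d=2\eta$, we obtain

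$$z_{\mathcal A}\ \le\ z'\ \le\ z_{\mathcal A}+2\eta-\gamma\qquad\text{on }\mathcal X.\tag{4}$$

*The output.* A decision returned in step 1 minimizes $z_{\mathcal A}$. If $x$ is returned in step 4, then $z_{\mathcal A}(x)>K/2$, that is, $2\eta<\frac{\varepsilon}{1+\varepsilon}z_{\mathcal A}(x)$. For every $\tilde x\in N(x)$, the answer "No" and (4) give

$$z_{\mathcal A}(x)\le z'(x)\le z'(\tilde x)+\gamma\le z_{\mathcal A}(\tilde x)+2\eta\le z_{\mathcal A}(\tilde x)+\tfrac{\varepsilon}{1+\varepsilon}z_{\mathcal A}(x).$$

Rearranging yields $z_{\mathcal A}(x)\le(1+\varepsilon)z_{\mathcal A}(\tilde x)$.

*Each move lowers $z'$ by at least $\eta/R$.* If $m_2=0$, then $q_a=(m+1)\eta/R$ and $q_d=n\eta/R$. All values of $z'$ are therefore integer multiples of $\eta/R$, and each move is a strict decrease. The same holds if $d=0$, when only $q_a$ matters. In the remaining case a move lowers $z'$ by more than $\gamma$. Substituting $\|d\|_1\le\|d'\|_1$ and $q_d\le\|d'\|_1/s$ in the denominator of (2) gives $\gamma\ge Uq_d/(1+m/s)=\eta/R$.

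*The number of calls.* By (4), we have $z'\le K+2\eta$ at the first call of the phase and $z'>K/2$ at the last. The difference between these bounds is $K/2+2\eta=(4+2/\varepsilon)\eta$. Hence the phase makes at most $1+(4+2/\varepsilon)R$ calls. From one phase to the next $K$ at least halves, and $K\ge\kappa$ whenever $K>0$. So at most $P$ phases make any calls.

For the last claim, let $m_2=0$. Each positive $K$ is then a sum of at most $n+m$ entries of $(a,d)$, so it lies in $[w,(n+m)w]$, where $w$ is its largest summand. There are at most $n+m$ such intervals. By halving, each contains the value $K$ of at most $1+\log_2(n+m)$ phases. ■

**Proof of Corollary 1.** The outputs of $\mathcal A$ have polynomial encoding length, and hence so do all values of $z_{\mathcal A}$. Thus $P$ is polynomially bounded. The numbers used in a phase are computed from $K$ and the original input, so they also have polynomial length. Now apply Theorems 2 and 1. ■

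**Proof of Proposition 1.** With this threshold, a neighbor $\tilde x$ is acceptable exactly when $(1+\varepsilon)z_{\mathcal A}(\tilde x)<z_{\mathcal A}(x)$. The answer "No" is therefore precisely Definition 2. The $k$-th move starts from a positive value that is at most $K_0(1+\varepsilon)^{-(k-1)}$. This value is at least $\kappa$, so $k\le1+\log_{1+\varepsilon}(K_0/\kappa)$. One further call gives the answer "No". ■

## C Examples for Sections 4 and 5

**Example 1 (condition (T) cannot be omitted).** Let $\mathcal X=\{0,1\}$, $N(x)=\mathcal X$, $a=1$, $c=(1,1)^\top$ and $d=(1,3)^\top$. The follower's only constraint is $y_1+y_2=1$, and its two variables are either both binary or both continuous. Then $y^*(x)=(1,0)^\top$, so $z(0)=1$ and $z(1)=2$.

Let $\mathcal A$ return $(0,1)^\top$ at $x=0$ and $(1,0)^\top$ at $x=1$. Both responses are optimal for the follower, so $\delta=0$. Since $z_{\mathcal A}(0)=3$ and $z_{\mathcal A}(1)=2$, the decision $x=1$ is a weak $0$-local optimal solution. It is not $0$-locally optimal, although $\Pi(0,0,\underline z)=0$. Hence $\gamma_2$ cannot be $0$. ■

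**Example 2 (zero entries of $d$ matter).** Let $m\ge2$, $n=m^2$ and $\mathcal X=\{0,1\}^n$, and let neighbors differ in at most one coordinate. Take a continuous follower with $\mathcal Y(x)=\{e_1\}$, where $e_1$ is the first unit vector. Set $a=\mathbf 1$, $c=d=e_1$, $U=1$, $\varepsilon=1$ and $x^0=\mathbf 1$.

Then $z_{\mathcal A}(x)=\|x\|_1+1$, so $K_0=m^2+1$ and $\kappa=1$. In every phase $q_d=K/(8(m+1))\le m/8$, and (2) gives

$$\gamma\le\frac{d'_1}{m}\le\frac{1+q_d}{m}\le\frac1m+\frac18<1\le a'_j\qquad\text{for all }j.$$

The oracle therefore finds a neighbor at every $x\ne0$, and each move changes one coordinate from $1$ to $0$. Algorithm 1 makes exactly $m^2$ moves, whereas $\varepsilon^{-1}m\log K_0=\mathcal O(m\log m)$. ■
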